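\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{subproof}{\begin{proof}[Subproof]\renewcommand{\qedsymbol}{$\diamond$}}{\end{proof}}

\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\DeclareMathOperator{\xc}{\mathsf{xc}}
\DeclareMathOperator{\stab}{\mathsf{STAB}}
\newcommand{\edge}{\mathsf P_{\mathsf{edge}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{Stable set polytopes of bipartite graphs:\\ extension complexity below the biclique bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
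\maketitle

\begin{abstract}
For a polytope $P$, let $\xc(P)$ be the fewest facets of a polytope that has $P$ as an affine image. Aprile, Faenza, Fiorini, Huynh and Macchia proved that the stable set polytope of an $n$-vertex bipartite graph $G$ satisfies $\xc(\stab(G))=O(n^2/\log n)$. Their proof uses biclique covers, which cannot give a better bound. We improve the bound to $O(n^2(\log\log n)^3/\log^2 n)$ for every bipartite graph, and to $O(n\log^4 n)$ for almost every bipartite graph. The first bound extends to stable set polytopes of comparability graphs and to edge polytopes of arbitrary graphs. It also implies that every $0/1$-polytope in $\R^d$ has extension complexity $O(2^d\log^3 d/d^2)$.
\end{abstract}

\section{Introduction}

An \emph{extension} of a polytope $P$ is a polytope that some affine map sends onto $P$. The least number of facets among all extensions is the \emph{extension complexity} $\xc(P)$. It counts the inequalities needed to write $P$ as a linear program when auxiliary variables are allowed.

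A central example is the \emph{stable set polytope} $\stab(G)$, whose vertices are the characteristic vectors of the stable sets of a graph $G$. Fiorini, Massar, Pokutta, Tiwary and de Wolf~\cite{FMPTW} found $n$-vertex graphs for which its extension complexity is $2^{\Omega(\sqrt n)}$, and G\"o\"os, Jain and Watson~\cite{GJW} raised this to $2^{\Omega(n/\log n)}$. Perfect graphs behave much better: Yannakakis~\cite{Yan} gave extensions of size $n^{O(\log n)}$ for all of them.

We study the bipartite case, where the edge inequalities and the bounds $0\le x\le 1$ already describe $\stab(G)$ with $O(n^2)$ inequalities. Aprile, Faenza, Fiorini, Huynh and Macchia~\cite{AFFHM} showed that $O(n^2/\log n)$ inequalities always suffice, and that $\Omega(n\log n)$ are sometimes needed; see also Hu and Laurent~\cite{HL}. They derived their upper bound from the same bound for edge polytopes, due to Fiorini, Kaibel, Pashkovich and Theis~\cite[Lemma 3.4]{FKPT}. That bound in turn comes from covering the edges by bicliques with $O(n^2/\log n)$ vertices in total~\cite{Tuza}. We know of no later improvement of either upper bound.

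Better biclique covers will not help. In a random bipartite graph, with high probability every biclique has a side of size $O(\log n)$, so every cover has $\Omega(n^2/\log n)$ vertices in total. Our main result saves almost another logarithmic factor by a different method.

\begin{theorem}\label{thm:main}
Every bipartite graph $G$ on $n$ vertices satisfies
\[
\xc(\stab(G))=O\!\left(\frac{n^2(\log\log n)^3}{\log^2 n}\right).
\]
\end{theorem}

One step of the proof shows that random graphs, although they are a worst case for biclique covers, have extensions of nearly linear size.

\begin{theorem}\label{thm:small}
Let $k\ge1$, and let $G$ be an $n$-vertex bipartite graph in which every stable set meets one of the two sides in at most $k$ vertices. Then $\xc(\stab(G))=O(k^3n\log n)$. In particular, a uniformly random bipartite graph with $n/2$ vertices on each side has $\xc(\stab(G))=O(n\log^4n)$ with probability tending to $1$.
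\end{theorem}

The \emph{edge polytope} $\edge(G)$ is the convex hull of the characteristic vectors of the edges of $G$, each viewed as a pair of vertices. Our main bound carries over as follows.

\begin{corollary}\label{cor}
\leavevmode
\begin{enumerate}
\item The bound of Theorem~\ref{thm:main} holds for all $n$-vertex comparability graphs.
\item Every $n$-vertex graph $G$ satisfies $\xc(\edge(G))=O(n^2(\log\log n)^3/\log^2n)$.
\item Every $0/1$-polytope in $\R^d$ has extension complexity $O(2^d\log^3d/d^2)$.
\end{enumerate}
\end{corollary}

Part (ii) improves the bound of~\cite{FKPT}, and part (iii) improves the bound $O(2^d/d)$ of Hrube\v{s} and Talebanfard~\cite[Proposition 7]{HT}. We do not improve the lower bound of~\cite{AFFHM}, and we do not know whether the exponent of $\log n$ in Theorem~\ref{thm:main} is optimal.

To prove Theorem~\ref{thm:main}, we split one side of the graph into blocks and list all ways in which a stable set can meet a block. With blocks of size about $\log n$, this is the Four Russians method~\cite{ADKF} and gives the old bound. To use blocks of size nearly $\log^2n$, we first decompose the graph into a sparse remainder and pieces without large sparse pairs. In such a piece, the stable sets fall into two families. Those in the first family meet a block in few ways. Those in the second are confined, on the other side, to one of few small sets, and we handle them by hashing. Combining the Four Russians method with a structural decomposition is an idea from Boolean matrix multiplication; see Bansal and Williams~\cite{BW}, Chan~\cite{Chan} and Yu~\cite{Yu}.

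\medskip
\noindent\textbf{Paper Organization.} Section~\ref{sec:traces} relates extension complexity to the number of traces of stable sets on blocks. Section~\ref{sec:hash} contains the hashing argument and the proof of Theorem~\ref{thm:small}. Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}, and Corollary~\ref{cor} in Section~\ref{sec:other}.

\section{Slack Matrices and Traces}\label{sec:traces}

Logarithms are natural unless a base is shown, and all implied constants are absolute. We write $N(v)$ and $N(T)$ for the neighbourhoods of a vertex and of a vertex set, $e(G)$ for the number of edges of $G$, and $e(A,B)$ for the number of edges between $A$ and $B$. Parts of a partition may be empty.

Given a linear description of a polytope $P$, its \emph{slack matrix} records the slack of each vertex of $P$ in each inequality. The \emph{nonnegative rank} of a nonnegative matrix is the least number of nonnegative vectors whose conic hull contains all its rows.

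\begin{theorem}[Yannakakis~\cite{Yan}; see also {\cite[Theorem 2.6]{FKPT}}]\label{thm:yan}
For a polytope of dimension at least $1$, the extension complexity is the nonnegative rank of any slack matrix.
\end{theorem}

We treat rows as functions of a stable set $S$. For a vertex $u$, let $x_u(S)$ be $1$ if $u\in S$ and $0$ otherwise. For a vertex set $D$, let $x_D(S)$ be $1$ if $S\cap D\ne\varnothing$ and $0$ otherwise. The row of an edge $uv$ is then $1-x_u-x_v$. A set is \emph{stable for} a graph $H$ if it does not contain both ends of any edge of $H$; it may contain vertices outside $H$.

\begin{definition}
Let $\cS$ be a finite family of sets that are stable for $H$. Then $r(H,\cS)$ is the least number of functions $\cS\to\R_{\ge0}$ whose conic hull contains $1-x_u-x_v$ for every edge $uv$ of $H$. We write $r(H)$ when $\cS$ consists of all stable subsets of $V(H)$.
\end{definition}

Thus $r(H)$ is the nonnegative rank of the edge vs stable set matrix of~\cite{AFFHM}.

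\begin{lemma}\label{lem:basic}
Let $\cS$ be a finite family of sets that are stable for $H$.
\begin{enumerate}
\item If $\cS=\bigcup_i\cS_i$, then $r(H,\cS)\le\sum_ir(H,\cS_i)$.
\item If $E(H)=\bigcup_iE(H_i)$, then $r(H,\cS)\le\sum_ir(H_i,\cS)\le\sum_ir(H_i)$.
\item If $H$ is bipartite, then $\xc(\stab(H))\le r(H)+2|V(H)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), passing to a subfamily does not increase $r$, so we may assume that the $\cS_i$ are disjoint. Extend the functions for each $\cS_i$ by zero and take all of them. For the first inequality in (ii), take the functions for all $H_i$ together. For the second, compose the functions for $r(H_i)$ with the map $S\mapsto S\cap V(H_i)$. For (iii), the edge inequalities and the $2|V(H)|$ bounds $0\le x\le1$ describe $\stab(H)$, so Theorem~\ref{thm:yan} applies.
\end{proof}

All our factorizations come from one identity. If $u\in D\subseteq N(v)$, then
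\begin{equation}\label{eq:split}
1-x_u-x_v=(1-x_v-x_D)+(x_D-x_u),
\end{equation}
and both terms on the right are nonnegative on stable sets.

A \emph{trace} of $\cS$ on a vertex set $F$ is a set $S\cap F$ with $S\in\cS$. Let $t(\cS,F)$ be the number of distinct nonempty traces of $\cS$ on $F$.

\begin{lemma}\label{lem:trace}
Let $H$ be bipartite with sides $X$ and $Y$, and let $\cS$ be a finite family of sets that are stable for $H$. For every partition $F_1,\dots,F_q$ of $X$,
\[
r(H,\cS)\le q|Y|+\sum_{i=1}^q t(\cS,F_i).
\]
\end{lemma}

\begin{proof}
Take the function $1-x_v-x_{N(v)\cap F_i}$ for every $v\in Y$ and every $i$. For every $i$ and every nonempty trace $R$ on $F_i$, take also the indicator function $g_{i,R}$ of the condition $S\cap F_i=R$. Let $uv$ be an edge with $u\in F_i$, and apply \eqref{eq:split} with $D=N(v)\cap F_i$. The first term is one of our functions. The second is the sum of $g_{i,R}$ over the traces $R$ that meet $D$ and do not contain $u$.
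\end{proof}

\section{Stable Sets with One Small Side}\label{sec:hash}

In the two lemmas of this section, $H$ is bipartite with sides $X$ and $Y$, the integer $n\ge2$ satisfies $|X|\le n$, and $\cS$ is a finite family of sets that are stable for $H$.

For stable sets of size two, a factorization of linear size was given in~\cite[Remark 9]{HT}. We treat larger sets using the standard random construction of perfect hash families; see Fredman and Koml\'os~\cite{FK}.

\begin{lemma}\label{lem:hash}
Let $k\ge1$ be an integer. If $|S\cap X|\le k$ for all $S\in\cS$, then
\[
r(H,\cS)=O\bigl((k^2|Y|+|X|)\,k\log n\bigr).
\]
\end{lemma}

\begin{proof}
A uniformly random map $X\to\{1,\dots,k^2\}$ fails to be injective on a given set of size at most $k$ with probability at most $\binom k2/k^2<1/2$. There are at most $(n+1)^k$ such sets. By the union bound, there are $J=\lceil k\log_2(n+1)\rceil$ maps $f_1,\dots,f_J$ such that on each of these sets at least one map is injective.

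Let $\cS_j$ consist of the $S\in\cS$ for which $f_j$ is injective on $S\cap X$, and partition $X$ into the $k^2$ fibres of $f_j$. Every nonempty trace of $\cS_j$ on a fibre is a single vertex. Hence Lemma~\ref{lem:trace} gives $r(H,\cS_j)\le k^2|Y|+|X|$. Now sum over $j$, using Lemma~\ref{lem:basic}(i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Split the stable sets into two families according to a side that they meet in at most $k$ vertices. Apply Lemma~\ref{lem:hash} to each family, and then Lemma~\ref{lem:basic}(i) and (iii). In the random graph, the probability that some stable set has at least $k$ vertices on both sides is at most $n^{2k}2^{-k^2}$. This tends to $0$ for $k=\lceil3\log_2n\rceil$.
\end{proof}

For Theorem~\ref{thm:main} we must allow $S\cap X$ to be much larger. This is possible when it lies in one of few prescribed sets.

\begin{lemma}\label{lem:container}
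Let $h\ge1$ and $k\ge\max\{3,\log n\}$ be integers. Let $\mathcal C$ be a family of at most $\mathrm e^k$ subsets of $X$, each of size at most $h$. If for every $S\in\cS$ the set $S\cap X$ is contained in a member of $\mathcal C$, then
\[
r(H,\cS)=O\bigl(k^4(h|Y|+|X|)\bigr).
\]
\end{lemma}

\begin{proof}
We may assume that $h\le n$. Assign the vertices of $X$ independently and uniformly to parts $X_1,\dots,X_h$. For $C\in\mathcal C$ and each $i$,
\[
\Pr\bigl[|C\cap X_i|\ge3k\bigr]\le\binom h{3k}h^{-3k}\le\frac1{(3k)!}\le\Bigl(\frac{\mathrm e}{3k}\Bigr)^{3k}\le \mathrm e^{-3k}.
\]
There are at most $n\mathrm e^k\le \mathrm e^{2k}$ pairs $(C,i)$. So we can fix a partition with $|S\cap X_i|\le3k$ for all $S\in\cS$ and all $i$. By Lemma~\ref{lem:hash} and $\log n\le k$, we have $r(H[X_i\cup Y],\cS)=O(k^4(|Y|+|X_i|))$. Sum over $i$, using Lemma~\ref{lem:basic}(ii).
\end{proof}

\section{The General Upper Bound}\label{sec:main}

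We now turn to Theorem~\ref{thm:main}. Isolated vertices do not affect $r$, so throughout this section $G$ is a bipartite graph whose sides $U$ and $V$ have exactly $n$ vertices each. We assume that $n$ exceeds a suitable absolute constant, and put
\[
L=\log n,\qquad \ell=\log L,\qquad p=\frac{100\,\ell^2}{L},\qquad \varepsilon=\frac{300\,\ell^2}{L},\qquad \eta=L^{-10}.
\]

We need three lemmas. The first will be used once fewer than $pn^2$ edges remain. It is the usual biclique decomposition of a sparse graph, as in Feder and Motwani~\cite{FM}.

\begin{lemma}\label{lem:sparse}
$r(G)=O\bigl(e(G)\,\ell/L+n^2/L^2\bigr)$.
\end{lemma}

\begin{proof}
Let $b=\lfloor L^2\rfloor$ and $k=\lfloor L/(5\ell)\rfloor$. Partition $U$ into $\lceil n/b\rceil$ blocks of size at most $b$. For each $v\in V$ and each block $F$, split $N(v)\cap F$ into $\lceil|N(v)\cap F|/k\rceil$ sets $D$ of size at most $k$. Apply \eqref{eq:split} with these sets. This uses at most $e(G)/k+n\lceil n/b\rceil$ functions $1-x_v-x_D$. A block has at most $(b+1)^k\le n^{1/2}$ subsets of size at most $k$, so at most $n^{3/2}$ distinct functions $x_D-x_u$ occur.
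\end{proof}

The second lemma finds a large subgraph with no large sparse pair. It is a variant of the results of Peng, R\"odl and Ruci\'nski~\cite{PRR} on dense pairs. We include a proof because we need different thresholds $\varepsilon$ and $\eta$ on the two sides.

\begin{lemma}\label{lem:pair}
If $e(G)\ge pn^2$, then there are $X\subseteq U$ and $Y\subseteq V$ such that, with $d=e(X,Y)/(|X||Y|)$,
\begin{enumerate}
\item $|X|,|Y|\ge n^{0.9}$ and $d\ge e(G)/n^2$;
\item for every $B\subseteq Y$ with $|B|\ge\eta|Y|$, at most $\varepsilon|X|$ vertices of $X$ have fewer than $d|B|/2$ neighbours in $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\lambda=10\ell/L$, and choose nonempty $X\subseteq U$ and $Y\subseteq V$ that maximize $e(X,Y)/(|X||Y|)^{1-\lambda}$. Comparison with $(U,V)$ gives
\[
d\left(\frac{|X||Y|}{n^2}\right)^{\lambda}\ge\frac{e(G)}{n^2}\ge\frac1L.
\]
Both factors on the left are at most $1$. Hence $d\ge e(G)/n^2$ and $|X||Y|\ge n^2L^{-1/\lambda}=n^{1.9}$. As $|X|,|Y|\le n$, this proves (i).

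By maximality, all $X'\subseteq X$ and $Y'\subseteq Y$ satisfy
\begin{equation}\label{eq:max}
e(X',Y')\le\left(\frac{|X'||Y'|}{|X||Y|}\right)^{1-\lambda}e(X,Y).
\end{equation}
We also use that $(1-z)^{1-\lambda}\le1-(1-\lambda)z$ for $0\le z\le1$.

Let $B$ be as in (ii), and let $A$ be the set of vertices of $X$ with fewer than $d|B|/2$ neighbours in $B$. Write $\alpha=|A|/|X|$ and $\beta=|B|/|Y|$. Applying \eqref{eq:max} to $(X,Y\setminus B)$, we get
\[
\frac{e(X,B)}{e(X,Y)}\ge1-(1-\beta)^{1-\lambda}\ge(1-\lambda)\beta.
\]
The definition of $A$, together with \eqref{eq:max} for $(X\setminus A,B)$, gives
\[
\frac{e(X,B)}{e(X,Y)}\le\frac{\alpha\beta}2+(1-\alpha)^{1-\lambda}\beta^{1-\lambda}.
\]
Combine these bounds and divide by $\beta$. Since $\beta^{-\lambda}\le\eta^{-\lambda}$ and $\eta^{-\lambda}\ge1$,
\[
1-\lambda\le\frac\alpha2+\bigl(1-(1-\lambda)\alpha\bigr)\eta^{-\lambda}\le\eta^{-\lambda}-\Bigl(\frac12-\lambda\Bigr)\alpha.
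\]
Now $\eta^{-\lambda}=\exp(100\ell^2/L)$, so
\[
\alpha\le\frac{\eta^{-\lambda}-1+\lambda}{1/2-\lambda}=(200+o(1))\frac{\ell^2}L\le\varepsilon. \qedhere
\]
\end{proof}

The third lemma is the main step.

\begin{lemma}\label{lem:piece}
Suppose that $e(G)\ge pn^2$, let $X$ and $Y$ be as in Lemma~\ref{lem:pair}, and let $H=G[X\cup Y]$. Then $r(H)=O(|X||Y|\,\ell^2/L^2)$.
\end{lemma}

\begin{proof}
Let $s=\lceil L/(5\ell)\rceil$. Since $d\ge p$ and $n$ is large,
\begin{equation}\label{eq:s}
(1-d/2)^s\le \mathrm e^{-ps/2}\le \mathrm e^{-10\ell}=\eta\qquad\text{and}\qquad s\le\frac L{4\ell}.
\end{equation}
For $T\subseteq X$, define
\[
B(T)=Y\setminus N(T),\qquad A(T)=\bigl\{u\in X:|N(u)\cap B(T)|<d\,|B(T)|/2\bigr\}.
\]
Call a stable set $S$ of $H$ \emph{narrow} if some $T\subseteq S\cap X$ with $|T|\le s$ has $|B(T)|\le\eta|Y|$, and \emph{wide} otherwise. Let $\mathcal N$ and $\mathcal W$ be the families of narrow and wide stable sets. We bound their contributions separately.

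\begin{claim}\label{clm:narrow}
$r(H,\mathcal N)=O(|X||Y|/L^2)$.
\end{claim}

\begin{subproof}
Let $\mathcal C$ consist of the sets $B(T)$ with $T\subseteq X$, $|T|\le s$ and $|B(T)|\le\eta|Y|$. If $S$ is stable and $T\subseteq S\cap X$, then $S\cap Y\subseteq B(T)$. So for every narrow $S$, the set $S\cap Y$ lies in a member of $\mathcal C$. Also $|\mathcal C|\le(n+1)^s\le \mathrm e^k$ for $k=\lceil L^2\rceil$. Apply Lemma~\ref{lem:container} with the two sides exchanged and $h=\lceil\eta|Y|\rceil$. As $|X|,|Y|\ge n^{0.9}\ge L^{10}$, we obtain
\[
r(H,\mathcal N)=O\bigl(L^8(\eta|X||Y|+|Y|)\bigr)=O(|X||Y|/L^2). \qedhere
\]
\end{subproof}

Let $\mathcal T$ be the family of all $T\subseteq X$ with $|T|\le s$ and $|B(T)|>\eta|Y|$. By Lemma~\ref{lem:pair}(ii),
\begin{equation}\label{eq:A}
|A(T)|\le\varepsilon|X|\qquad\text{for every }T\in\mathcal T.
\end{equation}
We encode the traces of wide sets by running the greedy argument of Kleitman and Winston~\cite{KW} inside a single block.

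\begin{claim}\label{clm:greedy}
For every $S\in\mathcal W$ and every $F\subseteq X$, there is $T\in\mathcal T$ with $T\subseteq S\cap F\subseteq A(T)$.
\end{claim}

\begin{subproof}
Start with $T=\varnothing$. While $|T|<s$ and some $u\in S\cap F$ lies outside $A(T)$, add $u$ to $T$. Since $S$ is wide, $|B(T)|>\eta|Y|$ holds throughout. In particular $B(T)$ is nonempty, so $T\subseteq A(T)$ and each step adds a new vertex. Each step also multiplies $|B(T)|$ by at most $1-d/2$. After $s$ steps, \eqref{eq:s} would give $|B(T)|\le\eta|Y|$, which is impossible. So the process stops with $|T|<s$ and $S\cap F\subseteq A(T)$.
\end{subproof}

\begin{claim}\label{clm:wide}
$r(H,\mathcal W)=O(|X||Y|\,\ell^2/L^2)$.
\end{claim}

\begin{subproof}
Let $b=L/(4\varepsilon)=L^2/(1200\ell^2)$ and $q=\lceil|X|/b\rceil$. Then $1\le b\le L^2\le|X|$, so $|X|/b\le q\le2|X|/b$. Assign the vertices of $X$ independently and uniformly to blocks $F_1,\dots,F_q$, and let $F$ be one of these blocks.

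By Claim~\ref{clm:greedy}, each trace of $\mathcal W$ on $F$ is the union of some $T\in\mathcal T$ contained in $F$ and a subset of $F\cap(A(T)\setminus T)$. Therefore
\[
t(\mathcal W,F)\le\sum_{T\in\mathcal T}\mathbf 1[T\subseteq F]\;2^{|F\cap(A(T)\setminus T)|}.
\]
The family $\mathcal T$ and the sets $A(T)$ do not depend on the random partition. Each vertex lies in $F$ independently with probability $1/q$. By \eqref{eq:A}, the term for $T$ has expectation
\[
q^{-|T|}(1+1/q)^{|A(T)\setminus T|}\le q^{-|T|}\mathrm e^{\varepsilon|X|/q}\le q^{-|T|}\mathrm e^{\varepsilon b}=q^{-|T|}n^{1/4}.
\]
By \eqref{eq:s},
\[
\sum_{T\in\mathcal T}q^{-|T|}\le\sum_{j=0}^s\binom{|X|}jq^{-j}\le\sum_{j=0}^s\frac{b^j}{j!}\le3b^s\le3\mathrm e^{2\ell s}\le3n^{1/2}.
\]
Hence $t(\mathcal W,F)$ has expectation at most $3n^{3/4}\le|Y|$. It follows that some partition satisfies $\sum_it(\mathcal W,F_i)\le q|Y|$. For this partition, Lemma~\ref{lem:trace} gives $r(H,\mathcal W)\le2q|Y|\le4|X||Y|/b$.
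\end{subproof}

The lemma follows from Claims~\ref{clm:narrow} and~\ref{clm:wide} and Lemma~\ref{lem:basic}(i).
\end{proof}

By Lemma~\ref{lem:basic}(iii), Theorem~\ref{thm:main} is a consequence of the following statement.

\begin{theorem}\label{thm:rank}
If $G$ is bipartite with at most $n$ vertices on each side, then
\[
r(G)=O\!\left(\frac{n^2(\log\log n)^3}{\log^2n}\right).
\]
\end{theorem}

\begin{proof}
As before, assume that $n$ is large and that both sides have exactly $n$ vertices. Let $G_0=G$. As long as $e(G_i)\ge pn^2$, apply Lemma~\ref{lem:pair} to $G_i$ to obtain $X_i$ and $Y_i$. Put $H_i=G_i[X_i\cup Y_i]$, and form $G_{i+1}$ from $G_i$ by deleting the edges of $H_i$. Each $H_i$ has an edge, so we reach a graph $G_m$ with fewer than $pn^2$ edges. Lemma~\ref{lem:sparse} gives $r(G_m)=O(n^2\ell^3/L^2)$. We are done if $m=0$, so suppose that $m\ge1$.

By Lemma~\ref{lem:pair}(i), for $0\le i<m$,
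\[
\frac{|X_i||Y_i|}{n^2}\le\frac{e(H_i)}{e(G_i)}=1-\frac{e(G_{i+1})}{e(G_i)}.
\]
Bound the right side by $1$ when $i=m-1$, and by $\log\bigl(e(G_i)/e(G_{i+1})\bigr)$ when $i<m-1$. The logarithms telescope, and $e(G_{m-1})\ge pn^2\ge n^2/L$. Thus
\[
\sum_{i=0}^{m-1}|X_i||Y_i|\le n^2\left(1+\log\frac{e(G_0)}{e(G_{m-1})}\right)\le(1+\ell)\,n^2.
\]
Every edge of $G$ belongs to one of $H_0,\dots,H_{m-1},G_m$. By Lemmas~\ref{lem:basic}(ii) and~\ref{lem:piece},
\[
r(G)\le r(G_m)+\sum_{i=0}^{m-1}r(H_i)=O(n^2\ell^3/L^2). \qedhere
\]
\end{proof}

\section{Consequences for Other Polytopes}\label{sec:other}

Each part of Corollary~\ref{cor} follows by inserting our bound into a known formulation. Part (i) uses the standard formulation of chain inequalities by vertex potentials. Parts (ii) and (iii) use connections described in~\cite[Section 4.1]{HT}.

\begin{proof}[Proof of Corollary~\ref{cor}]
(i) Let $G$ be the comparability graph of a poset $(W,\prec)$. Since $G$ is perfect, $\stab(G)$ consists of the vectors $z\ge0$ that give every chain weight at most $1$. Let $H$ be the bipartite graph on two copies $W'$ and $W''$ of $W$, with an edge $u'v''$ whenever $u\prec v$. We claim that
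\[
\stab(G)=\bigl\{z\ge0:(y+z,\ \mathbf 1-y)\in\stab(H)\text{ for some }y\in\R^W\bigr\}.
\]
The condition on $y$ says that $y$ and $y+z$ lie in $[0,1]^W$, and that $y_u+z_u\le y_v$ whenever $u\prec v$. Summing along a chain shows that its weight is at most $1$. Conversely, for $z\in\stab(G)$, take $y_v$ to be the largest weight of a possibly empty chain strictly below $v$. This proves the claim. Hence $\xc(\stab(G))\le\xc(\stab(H))+n$, and Theorem~\ref{thm:main} applies.

(ii) First let $H$ be bipartite with sides $X$ and $Y$ and at least two edges. Writing $w(S)=\sum_{u\in S}w_u$, we have
\[
\edge(H)=\bigl\{w\ge0:w(X)=w(Y)=1,\ w(S)\le1\text{ for all stable sets }S\bigr\}.
\]
Indeed, every edge satisfies these constraints. Conversely, for $A\subseteq X$, the stable set $A\cup(Y\setminus N(A))$ gives $w(A)\le w(N(A))$. By the weighted form of Hall's theorem, there are nonnegative edge weights that sum to $w_u$ at each vertex $u$. Their total is $1$, so $w\in\edge(H)$.

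The slack of an edge $uv$ in the inequality for $S$ is $1-x_u(S)-x_v(S)$. Nonnegative rank is invariant under transposition, so Theorem~\ref{thm:yan} gives $\xc(\edge(H))\le r(H)+|V(H)|$. Theorem~\ref{thm:rank} now settles the bipartite case.

For an arbitrary graph $G$ with an edge, let $H$ have two copies $u',u''$ of each vertex $u$, and edges $u'v''$ and $v'u''$ for each edge $uv$. Adding the two coordinates of each vertex maps $\edge(H)$ onto $\edge(G)$.

(iii) Let $P$ be the convex hull of $Z\subseteq\{0,1\}^d$. Form a bipartite graph $H$ whose sides are disjoint copies of $\{0,1\}^{\lfloor d/2\rfloor}$ and $\{0,1\}^{\lceil d/2\rceil}$, joining $a$ to $c$ when $(a,c)\in Z$. Send the unit vector of each $a$ in the first side to $(a,0)$, and that of each $c$ in the second side to $(0,c)$. This linear map takes $\edge(H)$ onto $P$. Since $H$ has $O(2^{d/2})$ vertices, the bound follows from (ii).
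\end{proof}

\begin{thebibliography}{99}

\bibitem{AFFHM} M. Aprile, Y. Faenza, S. Fiorini, T. Huynh and M. Macchia. Extension complexity of stable set polytopes of bipartite graphs. In \emph{Graph-Theoretic Concepts in Computer Science (WG 2017)}, 75--87. arXiv:1702.08741.

\bibitem{ADKF} V. L. Arlazarov, E. A. Dinic, M. A. Kronrod and I. A. Faradzhev. On economical construction of the transitive closure of a directed graph. \emph{Soviet Math. Dokl.} 11 (1970), 1209--1210.

\bibitem{BW} N. Bansal and R. Williams. Regularity lemmas and combinatorial algorithms. In \emph{FOCS 2009}, 745--754.

\bibitem{Chan} T. M. Chan. Speeding up the Four Russians algorithm by about one more logarithmic factor. In \emph{SODA 2015}, 212--217.

\bibitem{FM} T. Feder and R. Motwani. Clique partitions, graph compression and speeding-up algorithms. \emph{J. Comput. System Sci.} 51 (1995), 261--272.

\bibitem{FKPT} S. Fiorini, V. Kaibel, K. Pashkovich and D. O. Theis. Combinatorial bounds on nonnegative rank and extended formulations. \emph{Discrete Math.} 313 (2013), 67--83. arXiv:1111.0444.

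\bibitem{FMPTW} S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. \emph{J. ACM} 62(2), 2015.

\bibitem{FK} M. L. Fredman and J. Koml\'os. On the size of separating systems and families of perfect hash functions. \emph{SIAM J. Algebraic Discrete Methods} 5 (1984), 61--68.

\bibitem{GJW} M. G\"o\"os, R. Jain and T. Watson. Extension complexity of independent set polytopes. \emph{SIAM J. Comput.} 47 (2018), 241--269.

\bibitem{HT} P. Hrube\v{s} and N. Talebanfard. On the extension complexity of polytopes separating subsets of the Boolean cube. arXiv:2105.11996.

\bibitem{HL} H. Hu and M. Laurent. On the linear extension complexity of stable set polytopes for perfect graphs. arXiv:1706.05496.

\bibitem{KW} D. J. Kleitman and K. J. Winston. On the number of graphs without 4-cycles. \emph{Discrete Math.} 41 (1982), 167--172.

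\bibitem{PRR} Y. Peng, V. R\"odl and A. Ruci\'nski. Holes in graphs. \emph{Electron. J. Combin.} 9(1) (2002), R1.

\bibitem{Tuza} Zs. Tuza. Covering of graphs by complete bipartite subgraphs; complexity of 0--1 matrices. \emph{Combinatorica} 4 (1984), 111--116.

\bibitem{Yan} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. \emph{J. Comput. System Sci.} 43 (1991), 441--466.

\bibitem{Yu} H. Yu. An improved combinatorial algorithm for Boolean matrix multiplication. arXiv:1505.06811.

\end{thebibliography}

\end{document}
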